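# Total Variation Minimization with Geodesic Finite Elements Is NP-Hard for Images in the Hyperbolic Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs and Hosseini proved that total variation denoising on an interval, discretized by first order geodesic finite elements, is convex when the target is a Hadamard manifold. We show that this fails for first order elements on every planar triangulation, and for second order elements on an interval: the discrete total variation is convex near the constants only if the target is flat. We then consider first order elements on the standard triangulation of an $N\times N$ grid of unit squares. For every Hadamard manifold of pinched negative curvature, and a suitable fixed regularization parameter, we construct uniformly bounded images with at least $2^{cN^2}$ local minimizers. For the hyperbolic plane and for positive definite $2\times2$ matrices, with the regularization parameter as part of the input, minimization up to an additive error of one is NP-hard.

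*Key words and phrases.* Hadamard manifolds, total variation, geodesic finite elements, geodesic convexity, NP-hardness.

## 1. Introduction

Descent methods for locally Lipschitz functions on Riemannian manifolds find stationary points. To know that such a point is a global minimizer one needs more structure, and this usually comes from geodesic convexity.

Both steps appear in the work of Grohs and Hosseini [10]. They prove that the accumulation points of their $\varepsilon$-subgradient algorithm are stationary [10, Theorem 3.18]. They then apply it to total variation denoising of manifold-valued signals, discretized by geodesic finite elements, and prove that the discrete functional is convex for Hadamard targets [10, Theorem 4.1]. Their example of such a target is the space $P(2)$ of positive definite $2\times2$ matrices.

Their convexity theorem concerns first order elements on an interval. One might expect it to hold for images too. Geodesic finite elements are conforming, and in every dimension the continuous total variation is convex along pointwise geodesic homotopies, since Jacobi fields have convex norm. However, such a homotopy need not stay in the finite element space. We show that this is enough to make the discrete problem intractable.

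**Contributions.** First, on every planar triangulation and every nonflat Hadamard manifold, the discrete total variation is nonconvex arbitrarily close to a constant image. The same holds for second order elements on an interval (Theorem 3.2).

Second, on every Hadamard manifold of pinched negative curvature, and on $P(2)$, the denoising functional on the standard pixel grid can have exponentially many local minimizers. One of them misses the optimal value by a constant factor. The data take values in a fixed finite set, and the regularization parameter is fixed in pixel units (Theorem 4.4).

Third, for the hyperbolic plane and for $P(2)$, no algorithm minimizes this functional to additive error one in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 4.7). Here the regularization parameter and the diameter of the data grow polynomially with the size of the grid. We do not prove hardness when they are bounded, or for $P(n)$ with $n\ge3$.

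**Previous Work.** Geodesic finite elements on simplicial grids and of higher order are due to Sander [13, 14]; see [9] for their error analysis. Weinmann, Demaret and Storath [16] discretize total variation by sums of distances between neighboring pixels. Their functional is convex on Hadamard manifolds, and their algorithms converge to global minimizers. The obstruction found here therefore comes from the discretization.

The closest hardness result we know is that of Cremers and Strekalovskiy [4] for circle-valued images. There the target is not simply connected and the model itself is nonconvex. Nonconvexity is also known for second order differences on Hadamard manifolds [1] and for the total variation of sphere-valued curves [8].

Barycentric interpolation on small simplices is studied in [5, 6]. Our hardness proof uses large triangles, which we compare with tripods, as is customary in Gromov hyperbolic geometry [3]. Its last step encodes independent sets in a planar spin system with an external field, an idea due to Barahona [2].

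## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension at least two, and convex means geodesically convex. Consider a triangulation of a planar polygon $\Omega$, with node set $V$ and piecewise linear nodal basis $(\varphi_i)$.

**Definition 2.1 (Discrete denoising functional).** For $u\in M^V$, the geodesic finite element interpolant is
$$Iu(x):=\operatorname*{argmin}_{q\in M}\sum_{i\in V}\varphi_i(x)\operatorname{dist}(q,u_i)^2 .$$
Given $f\in M^V$ and $\lambda>0$, set
$$TV(u):=\int_\Omega|\nabla Iu|\,dx,\qquad F(u):=\sum_{i\in V}\operatorname{dist}(u_i,f_i)^2+\lambda\,TV(u),$$
where $|\cdot|$ is the Hilbert–Schmidt norm.

On an interval this definition gives the functional (4.2) of [10]. Second order elements use the quadratic Lagrange basis and are well defined for nodal values in a small ball [14]. On each triangle, the first order interpolant is smooth in $(x,u)$ and lies in every closed ball containing the three nodal values [11, 13].

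We call $M$ *pinched* if its sectional curvatures lie in $[-K^2,-1]$ for some $K\ge1$. Any other negative upper bound reduces to this one by scaling. In a pinched manifold, the angles of a triangle are at most those of its comparison triangle in the hyperbolic plane $\mathbb H^2$. If $\exp_q^{-1}p=d\nu$ with $|\nu|=1$, the Hessian $H_p$ of $\frac12\operatorname{dist}(\cdot,p)^2$ at $q$ satisfies
$$H_p\nu=\nu,\qquad \mathrm{Id}\le H_p\le(1+Kd)\,\mathrm{Id},\qquad H_p\ge d\,(\mathrm{Id}-\nu\otimes\nu).\tag{2.1}$$
See [3, 11] for these comparison results.

Fix a unit speed geodesic $\gamma:\mathbb R\to M$. For $p\in M$, let $\gamma(\tau(p))$ be the point of $\gamma$ nearest to $p$, and let $r(p)$ be its distance from $p$. Both $\tau$ and $r$ are $1$-Lipschitz.

**Lemma 2.2.** *If $M$ is pinched and $\Delta:=|\tau(p)-\tau(p')|\ge1$, then*
$$\operatorname{dist}(p,p')=\Delta+r(p)+r(p')+O(1).$$

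*Proof.* The upper bound is the triangle inequality. Away from $\gamma$, the unit vector $\operatorname{grad}r$ is orthogonal to $\operatorname{grad}\tau$. The inequality $|J|''\ge|J|$ for normal Jacobi fields gives $|\operatorname{grad}\tau|\le1/\cosh r$. Thus the metric dominates $dr^2+\cosh^2r\,d\tau^2$, which is the metric of $\mathbb H^2$ in Fermi coordinates. With $r=r(p)$ and $r'=r(p')$, we obtain
$$\cosh\operatorname{dist}(p,p')\ge\cosh r\cosh r'\cosh\Delta-\sinh r\sinh r'\ge\cosh r\cosh r'(\cosh\Delta-1).$$
The right side is at least a constant times $e^{\Delta+r+r'}$. □

**Remark 2.3.** With the metric of [10], $P(2)$ is the Riemannian product of a line and the set of matrices of determinant one. The map
$$(x,y)\mapsto\frac1y\begin{pmatrix}x^2+y^2&x\\x&1\end{pmatrix}$$
identifies the upper half-plane $\mathbb H^2$ with the second factor and multiplies distances by $\sqrt2$. Projection onto this factor commutes with interpolation. For data of determinant one it therefore does not increase $F$. On this factor, $F$ is twice the hyperbolic functional with parameter $\lambda/\sqrt2$.

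## 3. Loss of Convexity

Fix $o\in M$, and put $\mathcal K(y,y'):=-\sec(y,y')\,|y\wedge y'|^2$ for $y,y'\in T_oM$. We use the standard Taylor expansions
$$\operatorname{dist}(\exp_oy,\exp_oy')^2=|y-y'|^2+\tfrac13\mathcal K(y,y')+O\big((|y|+|y'|)^5\big),\tag{3.1}$$
$$|d\exp_o(y)w|^2=|w|^2+\tfrac13\mathcal K(y,w)+O(|y|^3|w|^2).\tag{3.2}$$

**Lemma 3.1.** *Let $v_1,v_2\in T_oM$ be linearly independent, and let $k=\mathcal K(v_1,v_2)$. Let $\varphi_1,\varphi_2$ be polynomials on a compact interval or triangle $T$, and suppose that the gradient of $\bar v:=\varphi_1v_1+\varphi_2v_2$ vanishes nowhere. Let $q_t$ be the center of mass of $\exp_o(tv_1)$, $\exp_o(tv_2)$, $o$ with weights $\varphi_1$, $\varphi_2$, $1-\varphi_1-\varphi_2$. Then, as $t\downarrow0$,*
$$\int_T|\nabla q_t|=t\int_T|\nabla\bar v|+\frac{kt^3}6\int_T\frac{\Psi}{|\nabla\bar v|}+O(t^4),$$
*where*
$$\Psi:=|\varphi_1\nabla\varphi_2-\varphi_2\nabla\varphi_1|^2-2\nabla(\varphi_1\varphi_2)\cdot\nabla(\varphi_1+\varphi_2).$$

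*Proof.* By (3.1) and the implicit function theorem, $\exp_o^{-1}q_t=t\bar v+t^3c+O(t^4)$ in $C^1(T)$ for some smooth $c$. On the span of $v_1,v_2$ we have $\mathcal K(y,y')=k(y_1y_2'-y_2y_1')^2$ in that basis. Test the optimality condition for $q_t$ with $w=w_1v_1+w_2v_2$. The terms of order $t^3$ give
$$2\langle c,w\rangle+\tfrac23k\,\varphi_1\varphi_2(w_1+w_2)=0.$$
Hence $\langle\nabla c,\nabla\bar v\rangle=-\frac k3\nabla(\varphi_1\varphi_2)\cdot\nabla(\varphi_1+\varphi_2)$. By (3.2),
$$|\nabla q_t|^2=t^2|\nabla\bar v|^2+\tfrac k3t^4\Psi+O(t^5).$$
Take square roots and integrate. □

**Theorem 3.2.** *Consider first order elements on any planar triangulation, or second order elements on any partition of an interval. Then $TV$ is convex near every constant element of $M^V$ if and only if the Hadamard manifold $M$ is flat.*

*Proof.* A flat Hadamard manifold is Euclidean, and $TV$ is then a seminorm. Otherwise, choose a point $o$ and a plane in $T_oM$ of negative curvature. In each case we find a geodesic $u(t)$ in $M^V$, starting at $(o,\dots,o)$, such that
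$$TV(u(t))=c_1t-c_3t^3+O(t^4),\qquad c_3>0.\tag{3.3}$$
Such a function is not convex on any interval $[0,t_0]$.

For a triangulation, let $x_1x_2$ be a longest edge, and let $v_1,v_2$ span the chosen plane. Put $u_i(t)=\exp_o(tv_i)$ for $i=1,2$, and keep all other nodes at $o$. Triangles not containing this edge contribute linear functions of $t$.

On a triangle $T=x_1x_2x_3$, the means of $\varphi_i$, $\varphi_i^2$ and $\varphi_1\varphi_2$ are $\frac13$, $\frac16$ and $\frac1{12}$. Since $\sum\nabla\varphi_i=0$,
$$\frac1{|T|}\int_T\Psi=\frac14\left(|\nabla\varphi_1|^2+|\nabla\varphi_2|^2-3|\nabla\varphi_3|^2\right).$$
This is negative, because $|\nabla\varphi_i|$ is proportional to the length of the side opposite $x_i$. As $\nabla\bar v$ is constant, Lemma 3.1 gives (3.3).

For second order elements, identify one element with $[-1,1]$. Assign $o$ to its midpoint, $\exp_o(tv_1)$ to all nodes to the left of the midpoint, and $\exp_o(tv_2)$ to all nodes to its right. Only this element contributes. Here $\varphi_{1,2}=(x^2\mp x)/2$, so
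$$\Psi=2x^2-\tfrac{15}4x^4,\qquad\int_{-1}^1\Psi=-\tfrac16.$$
Take $v_{1,2}=\mp e+\eta e'$, where $e,e'$ is an orthonormal basis of the plane. Then $|\bar v'|^2=1+4\eta^2x^2$, and (3.3) holds for small $\eta>0$. □

In particular, if $M$ is not flat, then for any data $F$ is nonconvex once $\lambda$ is large enough.

## 4. Local Minimizers and NP-Hardness

In this section $M$ is pinched unless stated otherwise. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $K$. We use first order elements on the *standard grid*: $\Omega=[0,N]^2$, $V=\{0,\dots,N\}^2$, and each unit square is cut along the diagonal from $(m,n)$ to $(m+1,n+1)$. We call this square even or odd according to the parity of $m$.

### 4.1. Large Triangles

Let $T=x_1x_2x_3$ be a triangle of the grid, with nodal values $u_1,u_2,u_3$. For $\{i,j,k\}=\{1,2,3\}$, put
$$d_{ij}:=\operatorname{dist}(u_i,u_j),\qquad a_i:=\tfrac12(d_{ij}+d_{ik}-d_{jk}),\qquad \ell_i:=a_i\varphi_i-a_j\varphi_j-a_k\varphi_k.$$
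The $a_i$ are the leg lengths of a tripod whose endpoints have distances $d_{ij}$. The function $\ell_i$ vanishes at $P_{ij}:=(a_jx_i+a_ix_j)/(a_i+a_j)$. By the coarea formula,
$$\Phi_T(a):=\sum_i\int_{T\cap\{\ell_i>0\}}|\nabla\ell_i|=\frac12\sum_ia_i|P_{ij}-P_{ik}|=\frac12\sum_ia_i^2\left|\frac{x_j-x_i}{a_i+a_j}-\frac{x_k-x_i}{a_i+a_k}\right|.\tag{4.1}$$
The last expression is homogeneous of degree one, and smooth wherever all sums $a_i+a_j$ with $i\neq j$ are positive.

**Lemma 4.1.** *If $R$ is sufficiently large and $R/2<d_{ij}<9R$ for all $i\ne j$, then*
$$\int_T|\nabla Iu|=\Phi_T(a)+O(\sqrt R).$$

*Proof.* By continuity we may assume that the $u_i$ do not lie on one geodesic. Let $x$ be interior to $T$, and write
$$q=Iu(x),\qquad\exp_q^{-1}u_i=d_i\nu_i,\qquad|\nu_i|=1,\qquad w_i=\varphi_id_i .$$
The optimality condition is $\sum w_i\nu_i=0$. We have $0<d_i\le9R$, since $d_i=0$ would put the three points on one geodesic. Differentiating the optimality condition in a coordinate direction gives
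$$H\,\partial q=\sum_i(\partial\varphi_i)\,d_i\nu_i,\qquad H:=\sum_i\varphi_iH_{u_i}\ge\mathrm{Id}.\tag{4.2}$$
In particular, $|\nabla q|\le CR$.

Let $\theta_i$ be the angle between $\nu_j$ and $\nu_k$, and let $G_i:=\frac12(d_j+d_k-d_{jk})\ge0$. Angle comparison and the hyperbolic half-angle formula give
$$\sin^2\frac{\theta_i}2\le\frac{\sinh(d_j-G_i)\sinh(d_k-G_i)}{\sinh d_j\sinh d_k}\le e^{-2G_i}.\tag{4.3}$$
The $\theta_i$ are the exterior angles of a Euclidean triangle with sides $w_i$, so they sum to $2\pi$. At the point under consideration, number them so that $\theta_1$ is smallest. Then $\theta_2,\theta_3\ge\pi/2$, and hence $G_2,G_3\le1$. Put $G=G_1$. The identities $d_i=a_i+G_j+G_k-G_i$ yield
$$d_1=a_1-G+O(1),\qquad d_2=a_2+G+O(1),\qquad d_3=a_3+G+O(1).\tag{4.4}$$

Since $\ell_i(x_i)-\ell_i(x_j)=d_{ij}>R/2$, the set where some $|\ell_i|<\sqrt R$ has area $O(R^{-1/2})$. It contributes $O(\sqrt R)$ both to $\int_T|\nabla q|$ and to the integrals in (4.1). Outside this set we distinguish two cases.

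*Case 1: $G\ge3\log R$.* By (4.3), $\theta_1=O(R^{-3})$. As $-\nu_1$ is a positive combination of $\nu_2$ and $\nu_3$, both of these equal $-\nu_1+O(R^{-3})$. Thus $w_1-w_2-w_3=O(R^{-2})$, and (4.4) gives $\ell_1=G+O(1)>0$. Since $\ell_1+\ell_j\le0$ for $j=2,3$, both $\ell_2$ and $\ell_3$ are negative.

By (2.1), $H\nu_1=\nu_1+O(R^{-2})$, and so $H^{-1}\nu_1=\nu_1+O(R^{-2})$. By (4.4) and $\sum\partial\varphi_i=0$, the right side of (4.2) is $(\partial\ell_1)\nu_1+O(1)$. Therefore $|\nabla q|=|\nabla\ell_1|+O(1)$.

*Case 2: $G<3\log R$.* For every $i$, the triangle inequality and (4.4) give
$$0\ge w_i-w_j-w_k=\ell_i+O(\log R).$$
Hence all $\ell_i\le-\sqrt R$, and every signed sum $\pm w_1\pm w_2\pm w_3$ has modulus at least $\sqrt R/2$. Given a unit vector $e$, choose signs $\chi_i$ with $\chi_i\langle\nu_i,e\rangle\ge0$. By (2.1) and $\sum w_i\nu_i=0$,
$$\langle He,e\rangle\ge\sum_iw_i\big(1-|\langle\nu_i,e\rangle|\big)\ge\Big|\sum_iw_i\big(\chi_i-\langle\nu_i,e\rangle\big)\Big|=\Big|\sum_i\chi_iw_i\Big|\ge\frac{\sqrt R}2.$$
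Now (4.2) gives $|\nabla q|=O(\sqrt R)$.

In both cases $|\nabla q|$ differs from the integrand in (4.1) by $O(\sqrt R)$. □

### 4.2. A Family of Images

Our images lie along $\gamma$, with large steps between neighboring nodes and smaller offsets from $\gamma$. A *height function* is a map $h:V\to\mathbb Z$ with $1\le|h_i-h_j|\le8$ on every edge. The basic example is
$$h^0(m,n):=2n+\eta_m,\qquad\eta_0=0,\qquad\eta_{m+1}-\eta_m=\begin{cases}2,&m\text{ even},\\-1,&m\text{ odd}.\end{cases}$$
An interior node is *regular* if $h-h^0$ is constant on the node and its six neighbors. For $i=(m,n)$, put $\epsilon_i:=(-1)^m$.

For small $\delta>0$, set
$$R:=\delta^{-6},\qquad L:=\delta^{-5},\qquad\mu:=\frac4{2^{-1/2}+5^{-1/2}},$$
and let $\lambda$ be any number with $|\lambda-\mu L|\le1$. We describe a value $p\in M$ at node $i$ by
$$z_i(p):=\left(\frac{\tau(p)-Rh_i}L,\ \frac{r(p)}L\right),$$
and abbreviate $z_i=(t_i,s_i)=z_i(u_i)$. Number the vertices of each triangle so that $h_1<h_2<h_3$, and put
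$$g_T:=(h_2-h_1,\ 0,\ h_3-h_2),\qquad b_T:=(t_2-t_1+s_1,\ s_2,\ t_3-t_2+s_3).$$

Suppose that $|z_i|\le B$ at the vertices of $T$, where $B\ge1$ and $\delta B$ is sufficiently small. Lemma 2.2 gives $a=R(g_T+\delta b_T)+O(1)$. Since $\sqrt R/L=\delta^2$, Lemma 4.1 and Taylor's formula yield
$$\frac\lambda{L^2}\int_T|\nabla Iu|=c_T+\mu D\Phi_T(g_T)b_T+\frac{\delta\mu}2D^2\Phi_T(g_T)(b_T,b_T)+O(\delta^2B^3),\tag{4.5}$$
with $c_T$ independent of $u$. The error is uniform because only finitely many pairs $(T,g_T)$ occur up to translation.

Define coefficients $\alpha_i,\beta_i$ and a quadratic form $Q$ by
$$\sum_i(\alpha_it_i+\beta_is_i):=\mu\sum_TD\Phi_T(g_T)b_T,\qquad Q(z):=\frac\mu2\sum_TD^2\Phi_T(g_T)(b_T,b_T),$$
and let
$$W_i(u_i):=L^{-2}\operatorname{dist}(u_i,f_i)^2+\alpha_it_i+\beta_is_i.$$
If $|z_i|\le B$ at all nodes, summing (4.5) gives
$$L^{-2}F(u)=c_*+\sum_iW_i(u_i)+\delta Q(z)+O(N^2\delta^2B^3),\tag{4.6}$$
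where $c_*=\sum_Tc_T$.

**Lemma 4.2.** *At a regular node, $(\alpha_i,\beta_i)=(-4\epsilon_i,0)$. If $h=h^0$, then on every triangle*
$$D^2\Phi_T(g_T)(b,b)=k_T(b_1-b_3)^2+k_T'b_2^2\qquad\text{with }k_T>0.\tag{4.7}$$

*Proof.* Put $X=x_1-x_2$ and $Y=x_3-x_2$. From (4.1),
$$\Phi_T(a_1,0,a_3)=\tfrac12|a_3X+a_1Y|,\qquad\partial_2\Phi_T(a_1,0,a_3)=-\frac{\langle a_3X+a_1Y,\,X+Y\rangle}{2|a_3X+a_1Y|}.$$
For $h^0$ we have $g_T=(g,0,g)$, with $g=2$ in even squares and $g=1$ in odd squares. The second expression is minimal when $a_1=a_3$. Hence $\partial_1\partial_2\Phi_T$ and $\partial_3\partial_2\Phi_T$ vanish at $g_T$. The first expression then gives (4.7), with $k_T=1/(2g|X+Y|^3)$.

At $g_T$ we also have $\partial_2\Phi_T=-\partial_1\Phi_T-\partial_3\Phi_T$, so
$$D\Phi_T(g_T)b_T=\partial_1\Phi_T\,(t_2-t_1+s_1-s_2)+\partial_3\Phi_T\,(t_3-t_2+s_3-s_2).$$
Write $e=1/(2\sqrt2)$ and $e'=1/(2\sqrt5)$, and name the corners of a square by compass directions. There are four kinds of triangle.

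| Square | Vertices $(1,2,3)$ | $(\partial_1\Phi_T,\partial_3\Phi_T)$ |
|---|---|---|
| even | SW, SE, NE | $(e,e)$ |
| even | SW, NW, NE | $(e,e)$ |
| odd | SE, SW, NE | $(3e',2e')$ |
| odd | SW, NE, NW | $(2e',3e')$ |

For a node in an even column, the coefficients of $(t_i,s_i)$ from its six triangles add up to
$$2(-e,e)+(0,-2e)+(-3e',3e')+(2e',2e')+(-e',-5e')=(-2e-2e',0).$$
In an odd column they add up to
$$2(e,e)+(0,-2e)+(e',-5e')+(-2e',2e')+(3e',3e')=(2e+2e',0).$$
Finally, $\mu(2e+2e')=4$. □

We now choose the data so that $W_i$ has two wells at selected nodes and one well at all others. Fix an integer $s_*\ge1$ bounding $|\alpha_i|$ and $|\beta_i|$ for all grids and height functions. Let $A$ be a set of regular nodes, called *active*. We define offsets $\rho_i$, centers $z_i^\sigma$ and levels $\omega_i^\sigma$ as follows.

- For $i\in A$, choose $\rho_i\in[\frac12,\frac32]$. There are two states $\sigma\in\{0,1\}$, with
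$$z_i^0=(0,\rho_i),\quad\omega_i^0=0,\qquad z_i^1=(\epsilon_i(2-\rho_i),0),\quad\omega_i^1=4(\rho_i-1).$$
- For $i\notin A$, put $\rho_i=s_*+\beta_i/2$. There is only the state $\sigma=0$, with
$$z_i^0=(0,s_*),\qquad\omega_i^0=\rho_i^2-s_*^2.$$

Fix a unit normal field $\mathbf n$ along $\gamma$. Let $f_i$ be any point within distance one of
$$f_i^*:=\exp_{\gamma(Rh_i)}(L\rho_i\mathbf n).$$
Let $p_i^\sigma$ be the point of the form $\exp_{\gamma(\tau)}(r\mathbf n)$, $r\ge0$, with $z_i(p_i^\sigma)=z_i^\sigma$.

Suppose that $z_i(p)=(t,s)$. At an active node, we call state $0$ *compatible* with $p$ if $L|t|\le2$, and state $1$ compatible with $p$ if $L|t|\ge1$. At an inactive node, state $0$ is always compatible. Thus every $p$ has a compatible state.

**Lemma 4.3.** *We have $W_i(p_i^\sigma)=\omega_i^\sigma+O(1/L)$. If $B\ge1$, $|z_i(p)|\le B$, and $\sigma$ is compatible with $p$, then*
$$W_i(p)\ge\omega_i^\sigma+|z_i(p)-z_i^\sigma|^2-CB/L .$$

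*Proof.* Replacing $f_i$ by $f_i^*$ changes $W_i$ by $O(B/L)$. The first assertion follows by substitution, using Lemma 2.2 when $\sigma=1$. For the second, we drop the index $i$.

If $L|t|\le2$, the Lipschitz property of $r$ gives $W\ge(s-\rho)^2+\beta s-CB/L$. This is the claim for $\sigma=0$, at both kinds of node.

If $L|t|\ge1$, Lemma 2.2 gives
$$W=(|t|+s+\rho)^2+\alpha t+\beta s+O(B/L).$$
At an active node, the main term is at least
$$(\epsilon t+\rho)^2+s^2-4\epsilon t=4(\rho-1)+(\epsilon t+\rho-2)^2+s^2.$$
At an inactive node we have $2\rho\ge|\alpha|$ and $2\rho\ge|\beta|$. The main term is therefore at least
$$t^2+s^2+\rho^2\ge\omega^0+t^2+(s-s_*)^2.\qquad\square$$

### 4.3. Local Minimizers

**Theorem 4.4.** *Let $M$ be a pinched Hadamard manifold or $P(2)$. There are $\lambda,c>0$ and a finite set $D\subset M$ with the following property. For every $N\ge10$, there is an image $f\in D^V$ on the standard grid such that $F$ has at least $2^{cN^2}$ local minimizers, and one of them satisfies $F(u)\ge(1+c)\min F>0$.*

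*Proof.* By Remark 2.3 it suffices to treat pinched $M$. Let $h\in\{0,\dots,8\}^V$ be the remainder of $h^0$ modulo $9$. The differences of $h^0$ along edges have modulus $1$, $2$ or $4$. Hence $h$ is a height function, and every interior node with $h_i=4$ is regular. Let $A$ consist of these nodes, so that $|A|\ge(N-1)\lfloor(N-1)/9\rfloor$.

Take $\rho_i=0.99$ on $A$, so that $\omega_i^1=-0.04$. Put $f=f^*$, and fix a sufficiently small $\delta$ independent of $N$. Then $f$ takes its values in a finite set independent of $N$.

The sets $U_i^\sigma:=\{p:|z_i(p)-z_i^\sigma|\le\frac12\}$ are compact. At an active node the two centers are more than one apart, so the two sets are disjoint. For each assignment of states $\sigma=(\sigma_i)$, let $u^\sigma$ minimize $F$ on $\prod_iU_i^{\sigma_i}$.

Suppose that $|z_i(u_i^\sigma)-z_i^{\sigma_i}|=\frac12$ for some $i$. Then $z_i(u_i^\sigma)$ is at distance at least $\frac12$ from every center of that node. Lemma 4.3 gives
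$$W_i(u_i^\sigma)\ge W_i(p_i^{\sigma_i})+0.21-C\delta.$$
Replacing $u_i^\sigma$ by $p_i^{\sigma_i}$ affects at most six triangles. By (4.5), it lowers $L^{-2}F$ by at least $0.21-C\delta>0$, a contradiction. Thus $u^\sigma$ lies in the interior of the product and is a local minimizer of $F$. This gives $2^{|A|}$ distinct local minimizers.

By Lemma 4.3, $W_i\ge\omega_i^0-C\delta$ on $U_i^0$. Let $u^0$ be the local minimizer with all states zero, and compare it with the image $(p_i^{\sigma_i})$ in which all active states are one. By (4.6),
$$F(u^0)-\min F\ge L^2\big(0.04|A|-C\delta N^2\big)\ge0.02L^2|A|.$$
On the other hand, $0<\min F\le F(f)\le C\lambda RN^2$. Since $\lambda$, $L$ and $R$ are fixed, the theorem follows. □

Local minimizers are Clarke stationary, so the stationarity guarantee of [10, Theorem 3.18] does not exclude these points.

### 4.4. Reduction from Independent Set

From now on $h=h^0$. We use the term $\delta Q$ in (4.6) to make the states interact. For an assignment $\sigma$, put $\bar z_i^\sigma=(\epsilon_i\sigma_i,1-\sigma_i)$ on $A$, and $\bar z_i^\sigma=(0,s_*)$ elsewhere. These are the centers when $\rho_i=1$ on $A$. For active nodes, define
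$$\xi_i:=\sigma_i\ \text{ in even columns},\qquad\xi_i:=1-\sigma_i\ \text{ in odd columns}.$$
Among the edges with both ends in $A$, let $\mathcal E_1$ consist of the horizontal and vertical edges, and let $\mathcal E_2$ consist of the diagonals of even squares.

**Lemma 4.5.** *There is an absolute rational constant $J_0>0$ such that*
$$Q(\bar z^\sigma)=\mathrm{const}+\sum_{i\in A}\psi_i\sigma_i+\sum_{ij\in\mathcal E_1}J_{ij}(\xi_i-\xi_j)^2+\sum_{ij\in\mathcal E_2}J_{ij}\xi_i\xi_j,\qquad J_{ij}\ge J_0.$$
*Each $\psi_i$ belongs to a fixed finite set of algebraic numbers. It is determined by $\epsilon_i$ and by which neighbors of $i$ are active.*

*Proof.* Since $\sigma_i^2=\sigma_i$, only the terms $k_T(b_1-b_3)^2$ in (4.7) produce interactions. If all vertices of $T$ are active, then
$$b_1-b_3=-(1+\epsilon_1)\sigma_1+2\epsilon_2\sigma_2+(1-\epsilon_3)\sigma_3.$$
For the four rows of the table this equals, up to additive constants,
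$$2(\xi_{SE}-\xi_{SW}-\xi_{NE}),\quad2(\xi_{NW}-\xi_{SW}-\xi_{NE}),\quad2(\xi_{SW}-\xi_{SE}),\quad2(\xi_{NE}-\xi_{NW}).$$
At an inactive vertex, the corresponding variable is replaced by a constant.

After squaring, all products along horizontal or vertical edges have negative coefficients. Every edge of $\mathcal E_1$ occurs, because each interior vertical edge borders an even square. Products along diagonals of even squares have positive coefficients, and diagonals of odd squares do not occur. It remains to use $-2\xi_i\xi_j=(\xi_i-\xi_j)^2-\xi_i-\xi_j$. □

We need two results on planar graphs. First, finding a maximum independent set in a planar graph is NP-hard [7]. Second, every planar graph has a *visibility representation* [12, 15]. Its vertices are represented by disjoint horizontal segments. Its edges are represented by nonoverlapping vertical segments, each joining the segments of its two ends and meeting no other horizontal segment. Such a representation, with integer coordinates of linear size, can be computed in polynomial time.

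**Lemma 4.6.** *Given a planar graph $\Gamma$, one can construct in polynomial time a grid and a set of interior nodes $A=\bigsqcup_{v\in V(\Gamma)}A_v$ with the following properties.*

1. *The sets $A_v$ are the connected components of $(A,\mathcal E_1)$, and each contains a node $i(v)$ in an even column.*
2. *For every edge $vw$ of $\Gamma$, one edge of $\mathcal E_2$ joins $A_v$ to $A_w$. There are no other edges in $\mathcal E_2$.*

*Proof.* Take a visibility representation with positive coordinates, and multiply all coordinates by six. Extend the segment of $v$ by one unit to the right and put its nodes into $A_v$. Let $i(v)$ be its left endpoint.

For a vertical segment from $(m,y)$ to $(m,y')$ with $y<y'$, add $(m,y+1)$ and $(m,y+2)$ to the set of its lower end. Add $(m+1,y+3),\dots,(m+1,y'-1)$ to the set of its upper end.

Each $A_v$ is now connected by horizontal and vertical edges, and no such edge joins two different sets. The only possible diagonals with both ends in $A$ are
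$$(m-1,y)(m,y+1),\qquad(m,y+2)(m+1,y+3),\qquad(m+1,y'-1)(m+2,y').$$
Since $m$ is even, only the middle one lies in an even square. Finally, choose $N$ larger than all coordinates used. □

In the next theorem, points of $\mathbb H^2$ are given by rational coordinates in the upper half-plane, and points of $P(2)$ by rational matrices.

**Theorem 4.7.** *Let $M=\mathbb H^2$ or $M=P(2)$. Given an image $f\in M^V$ on the standard grid and an integer $\lambda>0$, it is NP-hard to find $u\in M^V$ with*
$$F(u)\le\min F+1.\tag{4.8}$$
*This remains true when $\lambda$, the diameter of the data and $\min F$ are bounded by a fixed polynomial in $N$. In particular, there is no fully polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Proof.* We first treat $M=\mathbb H^2$, with $\gamma(\tau)=(0,e^\tau)$.

*The instance.* Given a planar graph $\Gamma$, take $A$ from Lemma 4.6. We may enlarge $N$ beyond any prescribed absolute constant. Put $\delta=N^{-6}$ and $\lambda=\lceil\mu L\rceil$. On $A$, choose
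$$\rho_i=\begin{cases}1-\delta(\psi_i+J_0)/4,&i=i(v)\text{ for some }v,\\1-\delta\psi_i/4,&\text{otherwise.}\end{cases}$$
In coordinates,
$$f_i^*=e^{Rh_i}\big(\tanh(L\rho_i),\ 1/\cosh(L\rho_i)\big).$$
The numbers $Rh_i$ and $L\rho_i$ are polynomially bounded in $N$. Rational points $f_i$ within hyperbolic distance one of $f_i^*$ can therefore be computed in polynomial time. The parameter $\lambda$, the diameter of the data and $\min F\le F(f)\le C\lambda RN^2$ are polynomially bounded.

By Lemma 4.5 and the choice of $\rho_i$,
$$\sum_i\omega_i^{\sigma_i}+\delta Q(\bar z^\sigma)=\mathrm{const}+\delta E(\xi),\tag{4.9}$$
where
$$E(\xi):=\sum_{ij\in\mathcal E_1}J_{ij}(\xi_i-\xi_j)^2+\sum_{ij\in\mathcal E_2}J_{ij}\xi_i\xi_j-J_0\sum_v\xi_{i(v)}.$$

*The discrete energy.* Let $\iota$ be the independence number of $\Gamma$. Setting $\xi=1$ exactly on those $A_v$ with $v$ in a maximum independent set gives $E=-J_0\iota$.

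Conversely, given any $\xi$, start with the set of vertices $v$ such that $\xi_{i(v)}=1$. Delete every $v$ for which $\xi$ is not constant on $A_v$. Then, as long as an edge of $\Gamma$ has both ends in the set, delete one of them. Each deletion corresponds to a different term, of size at least $J_0$, in the first two sums of $E$. The result is an independent set $S(\xi)$, computed in polynomial time, with
$$E(\xi)\ge-J_0|S(\xi)|.\tag{4.10}$$

*Localization.* Let $u$ satisfy (4.8), and put $y_i=\operatorname{dist}(u_i,f_i)/L$. Then $|z_i|\le C(1+y_i)$. From $F(u)\le F(f)+1\le CLRN^2$ we obtain $y_i\le CN\delta^{-1/2}$, and hence $\delta|z_i|\le CN^{-2}$.

Thus (4.5) applies to both $u$ and $f$ on every triangle, with $B=1+\max_{i\in T}|z_i|$. Its right side is then $c_T+O(B)$. Using $F(u)\le F(f)+1$ again, we get
$$\sum_iy_i^2\le C\sum_i(1+y_i).$$
It follows that $\sum y_i^2\le CN^2$. We may therefore use (4.6) and Lemma 4.3 with $B=CN$. Their errors sum to $O(N^5\delta^2)=O(\delta/N)$.

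*Recovering the states.* Since $\tau(x,y)=\frac12\log(x^2+y^2)$, we can compute each $L|t_i|$ to within $\frac14$ in polynomial time. At an active node, set $\sigma_i=1$ exactly when the computed value exceeds $\frac32$. The resulting states are compatible with $u$. Let $\xi$ correspond to $\sigma$.

Write $z^\sigma=(z_i^{\sigma_i})_i$, and let $\zeta$ be the Euclidean norm of $z-z^\sigma$. The form $Q$ has bounded coefficients and couples only neighboring nodes, so its operator norm is bounded. Moreover, $|z^\sigma|\le CN$ and $|z^\sigma-\bar z^\sigma|\le CN\delta$. Hence
$$\zeta^2+\delta Q(z)\ge\delta Q(z^\sigma)+\zeta^2-C\delta(N+\zeta)\zeta\ge\delta Q(\bar z^\sigma)-CN^2\delta^2.$$
Together with (4.6), Lemma 4.3 and (4.9), this yields
$$L^{-2}F(u)\ge c_{**}+\delta E(\xi)-C\delta/N,$$
where $c_{**}$ depends only on the instance.

Now apply (4.6), Lemma 4.3 and (4.9) to the image $(p_i^{\sigma_i'})$, where $\sigma'$ encodes a maximum independent set. We get
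$$L^{-2}\min F\le c_{**}-\delta J_0\iota+C\delta/N.$$
By (4.8) and (4.10), these two estimates imply $|S(\xi)|\ge\iota-C/N$. For large $N$, the set $S(\xi)$ is therefore a maximum independent set.

*The space $P(2)$.* Map the data to matrices as in Remark 2.3, and use the integer parameter $\lambda'=\lceil\sqrt2\mu L\rceil$. Then $\lambda=\lambda'/\sqrt2$ satisfies $|\lambda-\mu L|\le1$, which is all that the estimates above require. A solution of (4.8) in $P(2)$ projects to a solution of (4.8) in $\mathbb H^2$. The projection of a matrix $P$ has coordinate $\tau=\frac12\log(P_{11}/P_{22})$, so the states can be recovered as before. □
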